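# Ranking by Time Since Sign-Up: Near-Optimal Equity on Every Time Window in Stationary Markets with Order-Independent Choice

Claude

*Autonomous unpublished manuscript*

A volunteering platform wants its opportunities to reach a threshold number of sign-ups in each window of time. Algorithms with strong guarantees for this task typically know the choice model and the window. Deployed algorithms simply sort by a score based on recent sign-ups. We show that a rule of the second kind can be nearly optimal. *Recency ranking* sorts opportunities by the time since their $m$-th most recent sign-up, longest first, where $m$ is the threshold. We assume stationary Poisson arrivals, immediate feedback, and *order-independent* choice. This class includes online bipartite matching and tie-breaking within appeal tiers, and within it the ranking does not affect the expected number of sign-ups. In steady state, and for all window lengths at once, recency ranking earns at least $1-m^me^{-m}/m!$ of the fluid benchmark, which is best possible for every $m$. It also earns at least $0.76$ of a clairvoyant that optimizes only the window in question. For $m=1$, no online algorithm can guarantee more than $0.821$ of that benchmark. For $m=1$ we also bound the time-averaged loss from a cold start, provided every opportunity has a positive sign-up rate under every ranking.

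*Key words*: volunteering, online matching, display ranking, rolling windows, product-form distributions

## 1. Introduction

Online volunteering platforms decide, through their rankings, which nonprofits get access to volunteers. A recent redesign of VolunteerMatch (Anonymous 2023, hereafter the *VM study*) showed that demoting opportunities after a sign-up raises the weekly number of opportunities with a sign-up by 8–9%, with no meaningful change in total sign-ups.

That study's theory and its deployment differ considerably. The theory requires each volunteer's choice function, counts sign-ups from the start of a fixed horizon, and is optimal as thresholds grow large. The platform could not estimate a choice model, used a rolling count, and cared about a threshold of one. It also had to pick a time scale, since an allocation that looks even over ten weeks can be very uneven in every single week. These gaps lead to our question: *can one simple sorting rule, which knows nothing about volunteers, deliver nearly the best possible equity on every time scale?*

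**Modeling and Algorithmic Contributions.** We answer yes for stationary Poisson markets with immediate feedback and order-independent choice (Assumption 1). The assumption isolates equity gains that cost no efficiency. With unit thresholds, our rule keeps one list and moves an opportunity to the bottom whenever it receives a sign-up. We prove three guarantees, each holding for all window lengths simultaneously.

1. In steady state, if all thresholds are at least $m$, the rule earns at least $1-m^me^{-m}/m!$ of the fluid benchmark. No algorithm has a better guarantee for any $m$, even on a single window known in advance.
2. In steady state, it earns at least $0.76$ of the clairvoyant benchmark, for arbitrary thresholds. At unit thresholds, the limit for fully informed online algorithms is $1-e^{1-e}\approx0.8206$.
3. With unit thresholds and sign-up rates bounded away from zero, the second guarantee holds on average over time from a random initial list, up to a vanishing additive loss. The warm-up needed for a given loss per opportunity grows only logarithmically in the largest sign-up rate. It does not otherwise depend on the number of opportunities or volunteer types.

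Some restriction on choice is necessary. With arbitrary choice functions, no stationary rule has a constant guarantee for all window lengths.

**Techniques.** The times since recent sign-ups have an explicit stationary density, whose negative logarithm is the support function of the achievable sign-up rates. This lets us treat elapsed times as dual prices and reduces each steady-state guarantee to an inequality in one variable. To bound a clairvoyant who faces random choices, we build a supermartingale from the Taylor coefficients of an integral over a Minkowski sum of polymatroids.

Section 1.1 discusses related work. Section 2 presents the model and results, and Section 3 concludes. The main proofs are in Appendix A.

### 1.1. Further Related Work

Under adversarial arrivals, the VM study builds on the balancing algorithms of Mehta et al. (2007) and Golrezaei et al. (2014). Our main guarantees assume stationarity, so they complement those bounds.

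For stochastic matching on one horizon with known arrival rates, Dütting et al. (2026) improved the ratio $0.716$ of Huang et al. (2022) to $1-e^{1-e}$, matching the impossibility result of Chierichetti et al. (2025). With unknown rates and no history, a random priority list achieves $0.696$ (Mahdian and Yan 2011). Our rule does use history, but it observes only sign-ups and serves all overlapping windows together. The constant $1-m^me^{-m}/m!$ is familiar from single-horizon algorithms that know the arrival law or the optimal consumption of each resource (Alaei et al. 2012, Devanur et al. 2012). We know of no earlier guarantee above $1-1/e$ at unit thresholds that holds on all windows at once.

Recency rules themselves are not new. Product-form distributions are known for order-independent queues, longest-idle-server assignment, and token-based load balancing (Berezner et al. 1995, Adan and Weiss 2012, Comte 2019; see Gardner and Righter 2020). Under Assumption 1, our stationary law is a continuous-age version of these product forms. Our derivation covers arbitrary choice functions and resembles the balance calculation for piecewise deterministic samplers (Bierkens et al. 2019). Age-weighted scheduling has also been analyzed for mean age by drift arguments (Kadota and Modiano 2019).

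Lemma 1 extends one direction of the Poisson–exponential duality of Dütting et al. (2026) to random choices. They also compare generating-function coefficients. Our positivity argument was suggested by the mixed-volume formulas of Postnikov (2009). Couplings through exponential thresholds appear in Goyal and Udwani (2019), and our cold-start proof adapts the entropy-production method of Guo et al. (1988).

## 2. Equitable Display Ranking over Rolling Windows

Section 2.1 defines the model and benchmarks. Section 2.2 gives upper bounds for all algorithms and then the guarantees for recency ranking.

### 2.1. Model

**Model Dynamics.** There are $n$ opportunities with integer thresholds $m_i\ge m\ge1$. Volunteers of finitely many types $v$ arrive in independent Poisson processes with rates $\lambda_v>0$. Under a ranking $\sigma$, a type-$v$ volunteer signs up for opportunity $i$ with probability $\phi_{i,v}(\sigma)$, independently of the past. She signs up at most once, and the platform observes sign-ups immediately. We assume each $i$ has $\phi_{i,v}(\sigma)>0$ for some $v$ and $\sigma$.

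**Assumption 1 (Order-Independent Choice).** *For each type $v$ there is a nondecreasing submodular function $f_v:2^{[n]}\to[0,1]$ with $f_v(\emptyset)=0$ such that $\sum_{i\in S}\phi_{i,v}(\sigma)=f_v(S)$ whenever $S$ occupies the top $|S|$ positions of $\sigma$.*

**Example 1 (Scanning).** A type-$v$ volunteer takes the first listed opportunity in her acceptable set $N_v$. Then $f_v(S)=\mathbb 1\{S\cap N_v\ne\emptyset\}$. This is online bipartite matching with Poisson arrivals.

**Example 2 (Appeal Tiers).** For each type, an incumbent algorithm groups opportunities into tiers, such as distance bands, and displays the tiers in a fixed order. The list $\sigma$ orders each tier internally. Suppose the $k$-th position of tier $B$ is chosen with a probability $p_{v,B,k}$ that is nonincreasing in $k$ and does not depend on $\sigma$. Then Assumption 1 holds with
$$f_v(S)=\sum_B\sum_{k\le|S\cap B|}p_{v,B,k}.$$
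This covers position-based, cascade, and position-weighted logit models, provided opportunities in a tier have equal parameters and attention declines with position. Volunteers may read only the first page. In this example, the benchmarks below must also respect the tiers.

Write $f=\sum_v\lambda_vf_v$. For $x\in\mathbb R_+^n$, define
$$V(x)=\sum_v\lambda_v\max_\sigma\sum_ix_i\phi_{i,v}(\sigma).$$
Under Assumption 1, submodularity gives $\sum_{i\in S}\phi_{i,v}(\sigma)\le f_v(S)$ for all $S$ and $\sigma$. Integrating over the level sets of $x$ shows that
$$\text{sorting by decreasing }x_i\text{ attains every maximum in }V(x).\tag{1}$$

**Platform Objective.** Suppose opportunity $i$ receives $Z_i$ sign-ups in a window. As in the VM study, *efficiency* is $\sum_iZ_i$ and *equity* is $\sum_i\min\{m_i,Z_i\}$. The bi-criteria objective gives them weights $\gamma$ and $1-\gamma$. Under Assumption 1, expected efficiency in a window of length $T$ is $Tf([n])$ for every policy, so we focus on equity.

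**Performance Metric.** We use two benchmarks, each optimized separately for the window being evaluated.

**Definition 1 (Benchmarks).** *The clairvoyant benchmark $\mathrm{OPT}(T)$ is the largest expected equity in a window of length $T$ for a policy that knows all arriving types in advance, but not their choices. The fluid benchmark is*
$$\mathrm{FLU}(T)=\max_{x\in K}\sum_i\min\{m_i,Tx_i\},\qquad K=\sum_v\lambda_v\,\mathrm{conv}\{\phi_{\cdot,v}(\sigma):\sigma\}.$$

Jensen's inequality gives $\mathrm{OPT}(T)\le\mathrm{FLU}(T)$. In Example 1, $\mathrm{OPT}(T)$ is the expected size of a maximum capacitated matching in hindsight.

### 2.2. Algorithm Design and Analysis

Let $c_m=1-m^me^{-m}/m!$. For instance, $c_3\approx0.776$ and $c_{10}\approx0.875$, and in general $c_m\ge1-1/\sqrt{2\pi m}$. We first record what cannot be achieved.

**Proposition 1 (Upper Bounds).**

*(i) For every $m$, no algorithm guarantees more than $c_m\,\mathrm{FLU}(T)$, even in Example 1.*

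*(ii) With unit thresholds, no online algorithm guarantees more than $(1-e^{1-e})\,\mathrm{OPT}(T)$, even in Example 1.*

*(iii) Without Assumption 1, for every $\eta>0$ there is an instance with unit thresholds on which every stationary rule earns less than $\eta\,\mathrm{OPT}(T)$ for some $T$.*

Part (i) is standard, and part (ii) is due to Chierichetti et al. (2025). We now introduce the algorithm.

**Definition 2 (Recency Ranking).** *Opportunity $i$ has $m_i$ slots, each with an age that grows at unit rate. A sign-up for $i$ resets its oldest slot to age zero. Let $A_i$ be the age of that oldest slot. Recency ranking lists opportunities in decreasing order of $A_i$, with a fixed tie-breaking rule.*

Thus $A_i$ is the time since the $m_i$-th most recent sign-up for $i$. Equity in a window of length $T$ equals the number of slots of age at most $T$ at the window's end. Let $M=\sum_im_i$, and let $a\in\mathbb R_+^M$ be the vector of slot ages. Also define the *guaranteed sign-up rate*
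$$\varepsilon=\min_i\sum_v\lambda_v\min_\sigma\phi_{i,v}(\sigma).$$

By (1), recency ranking maximizes $\sum_iA_i\phi_{i,v}(\sigma)$ for every type. The next result uses only this property.

**Proposition 2 (Stationary Law).** *Consider arbitrary choice functions. Suppose each type $v$ is shown a ranking, determined by $A$ and $v$, that maximizes $\sum_iA_i\phi_{i,v}(\sigma)$. Then the law $\pi$ on $\mathbb R_+^M$ with density proportional to $e^{-V(A)}$ is stationary. If $\varepsilon>0$, the ages converge to $\pi$ in total variation from every initial state, up to relabeling each opportunity's slots.*

*Steady state* means that the ages have law $\pi$. Let $\mathrm{REC}(T)$ be the steady-state expected equity of recency ranking in a window of length $T$.

**Theorem 1 (Guarantees on Every Window).** *Under Assumption 1, if all thresholds are at least $m$, then in steady state and for every $T>0$,*
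$$\text{(a)}\quad\mathrm{REC}(T)\ge c_m\,\mathrm{FLU}(T),\qquad\qquad\text{(b)}\quad\mathrm{REC}(T)\ge0.76\,\mathrm{OPT}(T).$$

To see why one rule can serve all windows, note that by (1) it is also optimal for the prices $\psi(A_i)$, for every nondecreasing $\psi\ge0$. The analysis can therefore choose a different $\psi$ for each window length without changing the algorithm. For part (a), the right $\psi$ solves a linear differential equation. Part (b) takes three steps: (i) bound the clairvoyant by a minimum cut with exponential weights, (ii) generate those weights from the ages and cut at an age level, and (iii) use the fact that conditional age densities are nonincreasing.

Expected efficiency is common to all policies and is at least $\mathrm{OPT}(T)$. Theorem 1 therefore implies the following.

**Corollary 1 (Bi-Criteria Objective).** *Under the conditions of Theorem 1, for all $\gamma\in[0,1]$ and $T>0$, recency ranking earns at least $\gamma+(1-\gamma)\max\{0.76,c_m\}$ times the clairvoyant's bi-criteria objective.*

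The platform need not wait for the whole process to mix. The proof of part (b) uses only the conditional law of one age given the others, and those laws approach equilibrium quickly on average.

**Theorem 2 (Cold Start).** *Suppose Assumption 1 holds, all thresholds equal one, and $\varepsilon>0$. Let $\kappa=\max_if(\{i\})$, and start recency ranking from a uniformly random list. Let $H>0$ satisfy*
$$\delta:=\sqrt{\frac{\ln(\kappa/\varepsilon)}{2\varepsilon H}}\le1.$$
*For every $T>0$, the expected equity in $[s,s+T]$, averaged over $s\in[0,H]$, is at least*
$$0.76\,\mathrm{OPT}(T)-n\left(\frac TH+2\delta+\delta\ln\frac1\delta\right).$$

A platform can enforce $\varepsilon>0$ by moving each opportunity to the bottom at the times of an independent Poisson process of rate $\varepsilon_0$. This amounts to adding fictitious volunteers. Theorem 2 applies to the enlarged market, and real equity is lower by at most $n\varepsilon_0T$ in expectation.

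**Remark 1 (Adversarial Arrivals).** Under Assumption 1, recency ranking is also $1/2$-competitive on every window of every fixed arrival sequence. Let $S_t$ be the set of opportunities still below threshold in the window when volunteer $t$ arrives, and let $S$ be this set at the window's end. Since $S_t$ is ranked on top, expected equity is $\sum_t\mathbb Ef_{v_t}(S_t)$. An independently run clairvoyant earns at most this much from $S\subseteq S_t$. From the other opportunities it earns at most $\sum_{i\notin S}m_i$, which is at most the algorithm's equity.

## 3. Conclusion

In stationary markets with order-independent choice, sorting by time since sign-up achieves much of the equity that full information could provide. In steady state it has the optimal fluid guarantee at every threshold. At unit thresholds its clairvoyant guarantee is within $0.061$ of the best possible. Both statements hold on all time scales at once.

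We have not determined the exact clairvoyant ratio of recency ranking at unit thresholds, which lies between $0.76$ and $1-e^{1-e}$. Our results also do not cover nightly score updates, turnover among opportunities, or rankings that trade efficiency for equity across appeal tiers.

## Appendix A: Proofs for Section 2.2

Rescaling time does not change recency ranking, so we take $T=1$ in A.3–A.5. We write $\Lambda=\sum_v\lambda_v$, $U(a)=V(A)$, and $y(S)=\sum_{j\in S}y_j$.

### A.1. Proof of Proposition 1

(i) Take one opportunity with threshold $m$, accepted by volunteers who arrive at rate $m/T$. Then $\mathrm{FLU}(T)=m$, while expected equity is $\mathbb E\min\{m,\mathrm{Poisson}(m)\}=c_mm$.

(ii) The optimal competitive ratio for unweighted online matching with known Poisson rates is $1-e^{1-e}$ (Dütting et al. 2026, Theorem 1.1). History before the window is independent of arrivals within it, so it serves only as internal randomness.

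(iii) Fix integers $k$ and $L\ge2$. For $r\in[k]$, group $r$ contains $L^r$ opportunities. Volunteers arrive at rate one and look only at the top position. They sign up with probability $L^{-r}$ if it holds an opportunity from group $r$. Showing a uniformly random member of group $r$ gives $\mathrm{OPT}(L^{2r})\ge(1-1/e)L^r$.

A stationary rule puts some group $r$ on top with frequency at most $1/k$. Its expected equity in a window of length $L^{2r}$ is at most
$$\sum_{l<r}L^l+\frac{L^r}k+L^{r-1}\le L^r\left(\frac1k+\frac3L\right).$$
Take $k$ and $L$ large. $\square$

### A.2. Proof of Proposition 2

Each type's term in $U$ is a maximum of finitely many linear forms, indexed by a ranking and one slot per opportunity. Outside finitely many hyperplanes, all maximizing forms equal that term's gradient. Hence, for almost every $a$, slot $j$ is reset at rate $\partial_jU(a)$.

Let $R=\sum_j\partial_jU$. Let $p\propto e^{-U}$ be the density of $\pi$, which exists because $U$ grows at least linearly. Let $J$ be the transition kernel of one arrival, and let $\Theta_s$ shift a measure by $s\mathbf 1$. Conditioning on the last arrival before time $t$, the law $\mu_t$ of the ages satisfies
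$$\mu_t=e^{-\Lambda t}\Theta_t\mu_0+\int_0^te^{-\Lambda s}\,\Theta_s(\Lambda\mu_{t-s}J)\,ds.\tag{2}$$
By Grönwall's inequality in total variation, (2) has at most one bounded solution for a given $\mu_0$. It suffices to check that $\mu_t\equiv\pi$ solves it.

The measure $\Lambda\pi J$ has density $(\Lambda-R)p$ in the interior of the orthant. On the face $\{a_j=0\}$ it has surface density
$$\int_0^\infty\partial_jU(a)\,p(a)\,da_j=p(a)\big|_{a_j=0}.$$
Put $s^*=\min\{t,\min_ja_j\}$. The right side of (2) then has density
$$e^{-\Lambda s^*}p(a-s^*\mathbf 1)+\int_0^{s^*}e^{-\Lambda s}\big((\Lambda-R)p\big)(a-s\mathbf 1)\,ds.$$
The first term comes from $\Theta_t\pi$ when $\min_ja_j>t$, and from a face when $\min_ja_j<t$. The integrand equals $-\frac d{ds}[e^{-\Lambda s}p(a-s\mathbf 1)]$, so the expression equals $p(a)$ almost everywhere.

Now suppose $\varepsilon>0$. For each $i$, we can split off an independent rate-$\varepsilon$ stream of *captive* volunteers who choose $i$ under every ranking. Drive two copies of the process with the same randomness, and start one from $\pi$. Almost surely there is eventually a run of $M$ consecutive captive arrivals, $m_i$ of them for each $i$. After that run the copies agree up to slot labels. $\square$

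### A.3. Proof of Theorem 1(a)

Under $\pi$, the vector $A$ has density proportional to $e^{-V(A)}\prod_iA_i^{m_i-1}$. Given $A$, the other $m_i-1$ ages of opportunity $i$ are uniform on $[0,A_i]$. Therefore
$$\mathrm{REC}(1)=\sum_i\mathbb E\big[\mathbb 1\{A_i\le1\}+(m_i-1)\min\{1,1/A_i\}\big].\tag{3}$$

**Step (i): Bounding the Benchmark with Prices.** Write $c=c_m$. Let $\psi:\mathbb R_+\to[0,c]$ be nondecreasing and Lipschitz, with $\psi(0)=0$. For every $x\in K$,
$$c\sum_i\min\{m_i,x_i\}\le\sum_ix_i\psi(A_i)+\sum_im_i\big(c-\psi(A_i)\big).$$
The first sum on the right is at most $V(\psi(A))$. By (1), this equals $\sum_i\psi(A_i)\partial_iV(A)$ almost surely. Taking expectations and integrating by parts in each $A_i$ gives
$$c\,\mathrm{FLU}(1)\le\sum_i\mathbb E\Big[\psi'(A_i)+(m_i-1)\frac{\psi(A_i)}{A_i}+m_i\big(c-\psi(A_i)\big)\Big].\tag{4}$$

**Step (ii): Choosing the Prices.** Let $\beta=1-c$, and define
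$$\psi(s)=\begin{cases}\beta m\,s^{1-m}e^{ms}\int_0^sx^{m-1}e^{-mx}dx,&0<s\le1,\\[3pt]1-\beta m\,s^{1-m}e^{ms}\int_s^\infty x^{m-1}e^{-mx}dx,&s\ge1.\end{cases}$$
The branches agree at $1$ because $\beta\,m!\,e^m/m^m=1$. Changing variables gives, for $s\le1$ and $s\ge1$ respectively,
$$\psi(s)=\beta ms\int_0^1z^{m-1}e^{ms(1-z)}dz,\qquad1-\psi(s)=\beta m\int_0^\infty(1+y/s)^{m-1}e^{-my}dy.$$
So $\psi$ is Lipschitz and nondecreasing, with $\psi(0)=0$ and $\psi(\infty)=c$. Differentiating the definition shows that, for $s\ne1$,
$$\psi'(s)+(m-1)\frac{\psi(s)}s+m\big(c-\psi(s)\big)=\mathbb 1\{s\le1\}+(m-1)\min\{1,1/s\}.\tag{5}$$

**Step (iii): Allowing Larger Thresholds.** For $s<1$, the bound $e^{1-z}\le1/z$ gives $\psi(s)\le\beta s/(1-s)$. For $s>1$, the bound $(1+y/s)^{m-1}\le e^{my/s}$ gives $1-\psi(s)\le\beta/(1-1/s)$. Both rearrange to
$$\psi(s)/s+c-\psi(s)\le\min\{1,1/s\}.\tag{6}$$
Add $m_i-m$ copies of (6) to (5). The result shows that each term of (4) is at most the corresponding term of (3). $\square$

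### A.4. Proof of Theorem 1(b)

For a set $S\subseteq[M]$ of slots, let $f_v(S)$ denote $f_v$ evaluated on the owners of those slots. This function is again nondecreasing and submodular. Write $S^c=[M]\setminus S$.

**Step (i): Bounding the Clairvoyant.**

**Lemma 1.** *Under Assumption 1, if $\xi_1,\dots,\xi_M$ are independent unit-mean exponentials, then*
$$\mathrm{OPT}(1)\le\mathbb E\min_{S\subseteq[M]}\big[f(S)+\xi(S^c)\big].$$

We use two standard facts.

*Polymatroids* (Schrijver 2003, Chapter 44). Let $h$ be nondecreasing and submodular with $h(\emptyset)=0$, and let $\mathcal P(h)=\{y\ge0:y(S)\le h(S)\ \forall S\}$. For $\xi\ge0$,
$$\min_S[h(S)+\xi(S^c)]=\max\{y([M]):y\in\mathcal P(h),\ y\le\xi\}.$$
Moreover, $\mathcal P$ takes nonnegative combinations of such functions to the corresponding Minkowski sums.

*Mixed subdivisions* (Huber and Sturmfels 1995). For polytopes $Q_1,\dots,Q_r\subset\mathbb R^M$, there is a finite list of tuples of faces $(F_1,\dots,F_r)$ with two properties. In each tuple, the direction spaces of the faces form a direct-sum decomposition of $\mathbb R^M$. For all positive $x_1,\dots,x_r$, the cells $\sum_kx_kF_k$ partition $\sum_kx_kQ_k$ up to null sets. The cells are obtained by lifting each polytope with a generic linear function and projecting the lower facets of the sum. The list does not depend on $x$ because the normal fan of the lifted sum does not.

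*Proof of Lemma 1.* Let $\Gamma$ be the disjoint union of the types, the slots, and a null symbol $0$. For a slot $j$, put $f_j(S)=\mathbb 1\{j\in S\}$, and put $f_0=0$. For $x\in\mathbb R_+^\Gamma$, write $|x|=\sum_kx_k$ and $h_x=\sum_kx_kf_k$, and define
$$\Phi(x)=\mathbb E\min_S\big[h_x(S)+\xi(S^c)\big].$$
The minimizer is almost surely unique. Let $q_S(x)$ be the probability that it equals $S$. By dominated convergence, for positive $x$,
$$\partial_k\Phi(x)=\sum_Sq_S(x)f_k(S).\tag{7}$$

We claim that $e^{|x|}q_S(x)$ is given by an everywhere convergent power series with nonnegative coefficients. By the min–max formula, $S$ is a minimizer exactly when some $y\in\mathcal P(h_x)$ with $y\le\xi$ has $y(S)=h_x(S)$ and agrees with $\xi$ on $S^c$. Equivalently,
$$\xi\in\sum_kx_kQ_k+\mathbb R_+^S,\qquad Q_k=\{y\in\mathcal P(f_k):y(S)=f_k(S)\}.$$
Thus $q_S(x)$ is the integral of $e^{-y([M])}$ over this set.

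Replace $\mathbb R_+^S$ by the cube $L[0,1]^S$ and take a mixed subdivision. On each cell, the integral is a positive constant times a product of integrals over the scaled faces. The cube's factor tends to $0$ or $1$ as $L\to\infty$. The factor for $k$, multiplied by $e^{x_k}$, equals
$$x_k^{\dim F_k}\int_{F_k}e^{x_k(1-y([M]))}\,dy,$$
where integration over a vertex means evaluation. This has nonnegative Taylor coefficients because $y([M])\le f_k([M])\le1$. Summing over the finitely many cells proves the claim.

Since $\Phi$ is continuous and $\Phi(0)=0$, integrating (7) along rays shows that $\Phi$ also has an everywhere convergent expansion. Define $\Psi$ on count vectors $N\in\mathbb Z_+^\Gamma$ by
$$e^{|x|}\Phi(x)=\sum_N\Psi(N)\prod_k\frac{x_k^{N_k}}{N_k!}.$$
This function has three properties.

1. If $N$ counts the window's arrivals by type, then $\mathbb E\Psi(N)$ is the right side of the lemma.
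2. If $N$ contains no types, then $\Psi(N)$ is the number of slots $j$ with $N_j>0$. Indeed, $\Phi(x)=\sum_j(1-e^{-x_j})$ when the type coordinates of $x$ vanish.
3. Let $p$ be a probability vector on $[M]\cup\{0\}$ with $p(S)\le f_v(S)$ for all $S\subseteq[M]$. Then $\Psi(N+\mathbf e_v)\ge\sum_kp_k\Psi(N+\mathbf e_k)$.

Property 3 follows from the claim by comparing coefficients in
$$\Big(\partial_v-\sum_kp_k\partial_k\Big)\big(e^{|x|}\Phi\big)=\sum_Se^{|x|}q_S(x)\big(f_v(S)-p(S)\big).$$

Now fix the arrival sequence and run the clairvoyant. Label each opportunity's sign-ups cyclically with its slots, and label a volunteer who does not sign up with $0$. Given the history, the next label has a law satisfying the condition in property 3.

Start with $N$ equal to the type counts, and replace each volunteer's type by her label when she is served. By property 3, $\Psi(N)$ is a supermartingale. By property 2, its final value is the realized equity. Property 1 completes the proof. $\square$

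**Step (ii): Coupling the Cut to the Ages.** Let $F_j$ now denote the conditional distribution function of $a_j$ given $a_1,\dots,a_{j-1}$. The variables $\xi_j=-\ln(1-F_j(a_j))$ are independent unit-mean exponentials. Define the convex function
$$\Omega(z)=\int_0^z-\ln(1-y)\,dy=\sum_{k\ge2}\frac{z^k}{k(k-1)},\qquad z\in[0,1].$$
Then $\mathbb E[\xi_j\mathbb 1\{a_j\le t\}]=\mathbb E\,\Omega(F_j(t))$. Choose $S_t=\{j:a_j>t\}$ in Lemma 1. The owners of these slots are ranked on top, so $f(S_t)=\sum_{j\in S_t}\partial_jU(a)$ almost surely. Hence, for every $t$,
$$\mathrm{OPT}(1)\le\sum_j\mathbb E\big[\mathbb 1\{a_j>t\}\,\partial_jU(a)+\Omega(F_j(t))\big].$$

Integrate this inequality against the weight
$$w(t)=\frac6{25}\times\begin{cases}1+t+3t^2,&0\le t\le1,\\2/3,&1<t\le2,\\0,&t>2.\end{cases}$$
Let $W(t)=\int_0^tw$ and $\alpha=W(2)=0.76$. We obtain
$$\alpha\,\mathrm{OPT}(1)\le\sum_j\mathbb E\Big[W(a_j)\,\partial_jU(a)+\int_0^\infty w(t)\,\Omega(F_j(t))\,dt\Big].\tag{8}$$
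So far we have used only that $a$ has a density.

Under $\pi$, integration by parts gives $\mathbb E[W(a_j)\partial_jU(a)]=\mathbb E\,w(a_j)$. Also, $F_j$ has a nonincreasing density because $e^{-U}$ is nonincreasing in $a_j$. Lemma 2 below therefore bounds the right side of (8) by $\sum_j\mathbb EF_j(1)=\mathrm{REC}(1)$, which proves the theorem.

**Step (iii): A One-Dimensional Inequality.**

**Lemma 2.** *If a distribution function $F$ on $\mathbb R_+$ has a nonincreasing density, then*
$$\int w\,dF+\int_0^\infty w(t)\,\Omega(F(t))\,dt\le F(1).$$

*Proof of Lemma 2.* A nonincreasing density is a mixture of uniform densities on intervals $[0,\tau]$. The left side is convex in $F$ and the right side is linear, so it suffices to treat these uniform laws. We must show that
$$Y(\tau):=\frac{W(\tau)}\tau+\int_0^\tau w(t)\,\Omega(t/\tau)\,dt+\alpha-W(\tau)\le\min\{1,1/\tau\}.$$
We use $1-\alpha=\frac6{25}$ and the moments $\int_0^1z^k\Omega(z)\,dz=\frac14,\frac7{36},\frac{23}{144}$ for $k=0,1,2$.

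*Case $\tau\le1$.* Direct integration gives
$$\frac{25}6\big(Y(\tau)-\alpha\big)=1-\tau\Big(\frac14-\frac{25}{36}\tau+\frac{25}{48}\tau^2\Big).$$
The quadratic is positive because $(25/36)^2<25/48$. So $Y(\tau)\le1$.

*Case $1\le\tau\le2$.* Put $y=2-\tau$ and $G(\tau)=\tau\int_0^1(\frac13+t+3t^2)\,\Omega(t/\tau)\,dt$. Then
$$\frac{25}6\big(\tau Y(\tau)-\alpha\big)=\frac23(\tau-1)(2-\tau)+\frac{\tau^2}6+G(\tau)=\frac23-\frac{y^2}2+G(\tau).$$
The series for $\Omega$ gives $G(\tau)=\sum_{k\ge2}b_k\tau^{1-k}$, where all $b_k\ge0$ and
$$b_2=\frac{173}{360},\qquad b_3=\frac{47}{360},\qquad\sum_{k\ge4}b_k=\frac7{48}.$$
Thus $G$ is convex. Using $\tau^{1-k}\le\tau^{-3}$ for $k\ge4$, we get $G(1)<0.757$, $G(3/2)<0.422$, and $G(2)<0.292$. By convexity,
$$G(\tau)\le\max\{0.292+0.26y,\ 0.087+0.67y\}.$$
Since $by-y^2/2\le b^2/2$, it follows that $G(\tau)-y^2/2\le\max\{0.326,0.312\}<1/3$. So $\tau Y(\tau)\le1$.

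*Case $\tau\ge2$.* Here $\tau Y(\tau)=\alpha+\tau\int_0^2w(t)\,\Omega(t/\tau)\,dt$. The series for $\Omega$ shows that this decreases in $\tau$, so it is at most its value at $\tau=2$. $\square$

### A.5. Proof of Theorem 2

Now $M=n$. Draw the initial ages independently from the exponential distribution with rate $\kappa$, which produces a uniformly random list. Let $\mu_t$ be the law of the ages at time $t$, and let $D(t)$ be its relative entropy with respect to $\pi$.

We have $\varepsilon\sum_ja_j\le U(a)\le\kappa\sum_ja_j$. In particular $\int e^{-U}\le\varepsilon^{-n}$, so $D(0)\le n\ln(\kappa/\varepsilon)$. By data processing, $D$ is nonincreasing, and hence every $\mu_t$ has a density.

**Step (i): Conditional Laws Are Close to Equilibrium.** Obtain $\mu_t^j$ from $\mu_t$ by resampling $a_j$ from $\pi(\cdot\mid a_{-j})$. Let $I_j(t)$ be the relative entropy of $\mu_t$ with respect to $\mu_t^j$, and let $\delta_j(t)$ be their total variation distance.

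The state at time $t+\Delta$ is a function of the state at time $t$ and of independent arrival randomness. With probability $\varepsilon\Delta e^{-\Lambda\Delta}$, the only arrival in between is a captive volunteer of $j$, as defined in A.2. On that event the function ignores $a_j$. By the chain rule, the marginals of $a_{-j}$ under $\mu_t$ and $\pi$ have relative entropy $D(t)-I_j(t)$. Joint convexity and data processing therefore give
$$D(t+\Delta)\le D(t)-\varepsilon\Delta e^{-\Lambda\Delta}\sum_jI_j(t).$$
Integrate over $t$ and let $\Delta\to0$ to obtain $\varepsilon\int_0^\infty\sum_jI_j(t)\,dt\le D(0)$. By Pinsker's and Jensen's inequalities, the average of $\delta_j(t)$ over $j\in[n]$ and $t\in[1,1+H]$ is at most $\delta$.

**Step (ii): Perturbing Lemma 2.** Let $F_j$ and $\tilde F_j$ be the conditional distribution functions of $a_j$ given $a_1,\dots,a_{j-1}$, under $\mu_t$ and $\mu_t^j$ respectively. The law $\tilde F_j$ is a mixture of laws with nonincreasing densities, so Lemma 2 applies to it.

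The conditioning variables have the same law under both measures. Hence the expected total variation distance between $F_j$ and $\tilde F_j$ is at most $\delta_j(t)$. The function $w(s)-\mathbb 1\{s\le1\}$ has oscillation less than one. The function $\Omega$ has the concave, increasing modulus of continuity $1-\Omega(1-d)=d+d\ln(1/d)$. Therefore, under $\mu_t$,
$$\mathbb E\Big[w(a_j)+\int_0^\infty w(s)\,\Omega(F_j(s))\,ds\Big]\le\mathbb P(a_j\le1)+2\delta_j(t)+\delta_j(t)\ln\frac1{\delta_j(t)}.\tag{9}$$

**Step (iii): Averaging over Time.** The process $W(a_j)$ stays in $[0,1]$ and has drift $w(a_j)-W(a_j)\partial_jU(a)$. So over $t\in[1,1+H]$, the average of $\mathbb E[W(a_j)\partial_jU(a)]$ exceeds that of $\mathbb E\,w(a_j)$ by at most $1/H$.

Apply (8) to each $\mu_t$, average over this interval, and use (9). The function $2d+d\ln(1/d)$ is concave and increasing on $[0,1]$, so the total error is at most $n(1/H+2\delta+\delta\ln(1/\delta))$. Finally, for $t\ge1$, the sum $\sum_j\mathbb P(a_j\le1)$ is the expected equity in $[t-1,t]$. $\square$
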